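# ONE SMALL PERTURBATION SHOWS THAT THE TOTAL-EFFECT TEST CAN MISS "FULL" MEDIATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Indirect-only, or "full", mediation is declared when the indirect path is significant and the direct path is not. Han, Zhang, Zhao and Deng (2023) proved that the total effect can nevertheless be non-significant in both sub-types of such mediation. Their proof intersects rejection regions case by case. This note 1) gives a shorter, self-contained proof, in which both sub-types come from perturbing one data set whose estimated direct effect is zero; 2) shows that the same data serve for the $F$-test and the Sobel test, at every level and every sample size $n\ge4$, which removes the large-sample condition from the Sobel result; and 3) obtains the corresponding result for competitive mediation from the same formulas.

*Key words and phrases:* $F$-test; indirect-only mediation; Sobel test; total-effect test.

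## 1. Introduction

An analyst who follows the causal steps of Baron and Kenny (1986) must find a significant total effect of $X$ on $Y$ before claiming that a third variable $M$ mediates it. Han et al. (2023, Theorems 2 and 3) proved that this requirement can discard data which otherwise qualify as indirect-only mediation. Their result holds for least squares estimation (LSE) with $F$-tests and, in large samples, with the Sobel test.

Their theorem follows from one observation. When the estimated direct effect is zero, the $F$-statistic of the total effect is a proper fraction of the $F$-statistic of the path $X\to M$. The two statistics share a critical value, so the larger can exceed it while the smaller does not.

This note has three tasks. 1) Turn the observation into a proof for both sub-types under the $F$-test. 2) Extend the proof to the Sobel test at all sample sizes. 3) Apply the construction to competitive mediation. The proofs assume no result from the mediation literature.

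## 2. Earlier Work on the Total-Effect Test

The mediation model consists of the regressions

$$M=i_M+aX+\varepsilon_M, \tag{2.1}$$

$$Y=i_Y+bM+dX+\varepsilon_Y, \tag{2.2}$$

with independent centered normal errors of positive variance. Eliminating $M$ gives

$$Y=i_Y^*+cX+\varepsilon_Y^*,\qquad c=ab+d. \tag{2.3}$$

The *indirect*, *direct* and *total* effects are $ab$, $d$ and $c$. Suppose that the indirect effect is significant. Zhao, Lynch and Chen (2010) call the mediation *indirect-only* if the direct effect is not significant. Otherwise they call it *complementary* or *competitive*, according as $\hat a\hat b\hat d$ is positive or negative. The same sign divides indirect-only mediation into the *directionally complementary* and *directionally competitive* sub-types of Han et al. (2023).

Three lines of work bear on the test of $c$.

*1) Methodological arguments.* Shrout and Bolger (2002) would relax the test when suppression or a small, distal effect is expected. Hayes (2009) and Zhao et al. (2010) would not require it at all.

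*2) Power comparisons.* Kenny and Judd (2014) pointed out that, when $d=0$, the test of $c$ can be far less powerful than the test of $ab$. See also O'Rourke and MacKinnon (2015) and Wang (2018). The observation in Section 1 is a deterministic counterpart of this phenomenon. It is also a form of the product rule of path analysis (Wright, 1934), since $\hat d=0$ makes the sample correlations satisfy $r_{XY}=r_{XM}r_{MY}$.

*3) Geometric proofs.* Jiang et al. (2021) reduced an arbitrary data matrix to triangular form by an orthogonal transformation. They then proved that, under $F$-tests, the test of $c$ is redundant for complementary mediation. Han et al. (2023), the closest work to this note, used that reduction for indirect-only mediation. They slice the rejection regions by planes and treat three configurations of the signs of $\hat a\hat b\hat d$ and $\hat a\hat b\hat c$, drawing on a theorem and a corollary of Jiang et al. A separate asymptotic argument handles the Sobel test.

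The data constructed below are modeled on the triangular form of Jiang et al., and the formulas in Lemma 1 correspond to those in Lemma 2 of Han et al. An existence proof, however, needs no reduction of arbitrary data, so the formulas can be verified directly. The contribution of this note is the perturbation argument of Section 4, which replaces the analysis of regions.

## 3. A Constructive Approach to the Total-Effect Test

### 3.1 Test Statistics and Rejection Regions

Let $\mathcal D=(\mathbf 1,\mathbf X,\mathbf M,\mathbf Y)$ be an $n\times4$ data matrix. As in Han et al. (2023), it is required to have rank 4, so $n\ge4$. Fix such an $n$ and a level $\alpha\in(0,1)$.

In a regression with residual vector $\mathbf e$ and $\nu$ residual degrees of freedom, the usual $F$-statistic for the coefficient $\beta$ of a regressor $\mathbf h$ is

$$F_\beta=\frac{\hat\beta^2}{\widehat{\operatorname{Var}}(\hat\beta)}=\frac{\nu\,\hat\beta^2\,\|\mathbf h^\perp\|^2}{\|\mathbf e\|^2}. \tag{3.1}$$

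Here $\mathbf h^\perp$ is the component of $\mathbf h$ orthogonal to the other regressors, including $\mathbf 1$. We have $\nu=n-2$ in (2.1) and (2.3), and $\nu=n-3$ in (2.2).

Let $\lambda$ and $\lambda'$ be the upper $\alpha$-quantiles of the $F_{1,n-2}$ and $F_{1,n-3}$ distributions. Both are positive and finite. The rejection regions are

$$\mathcal R_a=\{F_a>\lambda\},\quad \mathcal R_c=\{F_c>\lambda\},\quad \mathcal R_b=\{F_b>\lambda'\},\quad \mathcal R_d=\{F_d>\lambda'\},$$

and a bar denotes the complement.

The LSE-$F$ framework declares the indirect effect significant on $\mathcal R_a\cap\mathcal R_b$. The LSE-Sobel framework (Sobel, 1982) does so on $\mathcal R_{a\times b}=\{S^2>z^2\}$. Here $z>0$ is the upper $\alpha/2$-quantile of the standard normal distribution and, for $\hat a\hat b\neq0$,

$$S^2=\frac{\hat a^2\hat b^2}{\hat a^2\,\widehat{\operatorname{Var}}(\hat b)+\hat b^2\,\widehat{\operatorname{Var}}(\hat a)}=\Big(\frac1{F_a}+\frac1{F_b}\Big)^{-1}. \tag{3.2}$$

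### 3.2 Building Data with Prescribed Estimates

Since $n\ge4$, there are orthonormal vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3\in\mathbb R^n$ orthogonal to $\mathbf 1$. For real $u,v,w$, let $\mathcal D(u,v,w)$ be the data set

$$\mathbf X=\mathbf e_1,\qquad \mathbf M=u\mathbf X+\mathbf e_2,\qquad \mathbf Y=v\mathbf M+w\mathbf X+\mathbf e_3. \tag{3.3}$$

Each error term is orthogonal to the regressors in its equation, so the fits can be read off. The next lemma records them, and Section S1.1 gives the verification.

**Lemma 1.** *The matrix $\mathcal D(u,v,w)$ has rank 4. Its estimates are $(\hat a,\hat b,\hat d,\hat c)=(u,v,w,uv+w)$, and*

$$F_a=(n-2)u^2,\qquad F_b=(n-3)v^2,\qquad F_d=\frac{(n-3)w^2}{1+u^2},\qquad F_c=\frac{(n-2)(uv+w)^2}{1+v^2}.$$

## 4. Total-Effect Test Can Miss Indirect-Only Mediation of Either Sub-Type

Choose $u>0$ so that $F_a=\lambda$ exactly, choose any $v>0$ large enough that $F_b>\lambda'$, and put $w=0$. By Lemma 1, the data set $\mathcal D(u,v,0)$ satisfies

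$$F_b>\lambda',\qquad F_d=0<\lambda',\qquad F_c=\frac{v^2}{1+v^2}\,\lambda<\lambda. \tag{4.1}$$

The statistics are continuous in $(u,v,w)$. For all small $\epsilon>0$, the inequalities $F_b>\lambda'$, $F_d<\lambda'$ and $F_c<\lambda$ therefore still hold for the two data sets

$$\mathcal D_\pm=\mathcal D(u+\epsilon,\;v,\;\pm\epsilon). \tag{4.2}$$

Both have $F_a>\lambda$, because $u$ has increased. Moreover, $\hat a\hat b\hat d=\pm(u+\epsilon)v\epsilon$ is positive for one and negative for the other. This proves the main theorem, which is Theorem 2 of Han et al. (2023) with both sub-types included.

**Theorem 1.** *For every $n\ge4$ and every $\alpha\in(0,1)$, the set*

$$\mathcal R_a\cap\mathcal R_b\cap\bar{\mathcal R}_d\cap\bar{\mathcal R}_c$$

*contains rank-4 data with $\hat a\hat b\hat d>0$ and rank-4 data with $\hat a\hat b\hat d<0$.*

For the Sobel test it is enough to take $v$ larger. The only additional ingredient is the classical fact that two-sided Student critical values exceed normal ones.

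**Lemma 2.** *For every $n\ge4$ and every $\alpha\in(0,1)$, we have $\lambda>z^2$.*

**Theorem 2.** *For every $n\ge4$ and every $\alpha\in(0,1)$, the two data sets of Theorem 1 can be chosen to lie also in*

$$\mathcal R_{a\times b}\cap\bar{\mathcal R}_d\cap\bar{\mathcal R}_c.$$

The proofs are in Sections S1.2 and S1.3. Theorem 3 of Han et al. (2023) states that this intersection is non-empty for $n$ beyond some $N$, and their proof gives an $N$ that depends on $\alpha$. Theorem 2 shows that $N=3$ works for all levels and both sub-types. No smaller sample can have rank 4.

## 5. Total-Effect Test Can Miss Competitive Mediation

Now let the direct effect cancel the indirect effect, by taking $\mathcal D(u,u,-u^2)$ with $u>0$. Lemma 1 gives $F_c=0$ and $\hat a\hat b\hat d=-u^4<0$. As $u\to\infty$, the statistics $F_a$, $F_b$ and $F_d$ tend to infinity, and by (3.2) so does $S^2$. A large $u$ thus proves the following result, which contains Theorems 4 and 5 of Han et al. (2023).

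**Theorem 3.** *For every $n\ge4$ and every $\alpha\in(0,1)$, the set*

$$\mathcal R_a\cap\mathcal R_b\cap\mathcal R_{a\times b}\cap\mathcal R_d\cap\bar{\mathcal R}_c$$

*contains rank-4 data with $\hat a\hat b\hat d<0$.*

## 6. A Numerical Illustration

Let $n=8$ and $\alpha=0.05$. For $\mathbf e_1,\mathbf e_2,\mathbf e_3$ take the three $\pm1$ main-effect columns of a $2^3$ factorial design, divided by $\sqrt8$. Table 1 lists three data sets of the form (3.3). In each, the indirect effect is significant under both frameworks and the total effect is not.

**Table 1.** Statistics from Lemma 1 and (3.2). An asterisk marks significance.

| Mediation type | $(u,v,w)$ | $F_a$ | $F_b$ | $S^2$ | $F_d$ | $F_c$ |
|---|---|---|---|---|---|---|
| Indirect-only, directionally complementary | $(1,2,0.2)$ | 6\* | 20\* | 4.615\* | 0.1 | 5.808 |
| Indirect-only, directionally competitive | $(1,2,-0.2)$ | 6\* | 20\* | 4.615\* | 0.1 | 3.888 |
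| Competitive | $(2,2,-4)$ | 24\* | 20\* | 10.909\* | 16\* | 0 |
| Critical value | | 5.987 | 6.608 | 3.841 | 6.608 | 5.987 |

## 7. Conclusions and Discussion

### 7.1 Main Findings

Both sub-types of the theorem of Han et al. (2023) follow from the inequality $v^2/(1+v^2)<1$ and continuity. The argument uses no invariance lemma, no division into sign cases, no comparison of boundary curves and no limit in $n$. Under the LSE-$F$ framework it uses nothing about the critical values except that they are positive and finite, and that the tests of $a$ and $c$ share one.

### 7.2 Implications

*1) The error has positive probability.* Fix any non-constant $\mathbf X$, and take $\mathbf e_1$ to be $\mathbf X$ centered and scaled to unit length. This standardization changes neither the test statistics nor the sign of $\hat a\hat b\hat d$. The data sets (4.2) have rank 4 and satisfy strict inequalities, so each sub-type of the error occurs on a non-empty open set of pairs $(\mathbf M,\mathbf Y)\in\mathbb R^{2n}$. Under (2.1) and (2.2), this pair has an everywhere positive density given $\mathbf X$. Each sub-type therefore has positive probability for all parameter values, including those with $ab\ne0$ and $d=0$.

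*2) The known ranges of $F_a$ are recovered.* In the course of their LSE-$F$ proof, Han et al. identify values of $F_a$ at which each sub-type occurs. These follow by placing $F_b$, instead of $F_a$, at its critical value. Choose $u,v>0$ with $F_a>\lambda$ and $F_b=\lambda'$.

- At $w=-uv$ we have $F_c=0$ and $F_d=\lambda'u^2/(1+u^2)<\lambda'$. A small increase in $v$ gives the directionally competitive sub-type for every $F_a>\lambda$.
- At $w=0$ we have $F_d=0$ and $F_c=F_a\lambda'/(n-3+\lambda')$. Small increases in $v$ and $w$ give the directionally complementary sub-type whenever $\lambda<F_a<\lambda\{1+(n-3)/\lambda'\}$.

### 7.3 Future Research

The construction relies on the orthogonality of least squares residuals. It makes no claim about tests based on least absolute deviations, which Han et al. (2023) examined by simulation, or about bootstrap tests. One may ask whether equally short constructions exist for those procedures.

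## Supplementary Material

## S1. Technical Proofs

### S1.1 Proof of Lemma 1

By (3.3), the columns of $\mathcal D(u,v,w)$ span the same space as $\mathbf 1,\mathbf e_1,\mathbf e_2,\mathbf e_3$, so the rank is 4. In each of the identities

$$\mathbf M=u\mathbf X+[\mathbf e_2],\qquad \mathbf Y=v\mathbf M+w\mathbf X+[\mathbf e_3],\qquad \mathbf Y=(uv+w)\mathbf X+[v\mathbf e_2+\mathbf e_3],$$

the bracketed vector is orthogonal to $\mathbf 1$ and to the regressors shown. These are therefore the least squares fits of (2.1), (2.2) and (2.3). Their residual sums of squares are $1$, $1$ and $1+v^2$.

It remains to find $\|\mathbf h^\perp\|^2$ in (3.1). For $a$ and $c$ it is $\|\mathbf X\|^2=1$, and for $b$ it is $\|\mathbf e_2\|^2=1$. For $d$, since $\mathbf X$ and $\mathbf M$ are both orthogonal to $\mathbf 1$, it is

$$\|\mathbf X\|^2-\frac{\langle\mathbf X,\mathbf M\rangle^2}{\|\mathbf M\|^2}=1-\frac{u^2}{1+u^2}=\frac1{1+u^2}.$$

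Substitution in (3.1) gives the four formulas. ∎

### S1.2 Proof of Lemma 2

We recall the standard argument. Let $U\sim\chi^2_1$ and $V\sim\chi^2_{n-2}/(n-2)$ be independent, so that $U/V\sim F_{1,n-2}$. The density $(2\pi x)^{-1/2}e^{-x/2}$ of $U$ is strictly decreasing, so $G(x)=P(U>x)$ is strictly convex on $(0,\infty)$. Since $V$ is non-constant with mean 1, Jensen's inequality gives

$$P(U/V>z^2)=E\,G(z^2V)>G(z^2)=\alpha=P(U/V>\lambda).$$

Hence $z^2<\lambda$. ∎

### S1.3 Proof of Theorem 2

The data set $\mathcal D(u,v,0)$ of Section 4 has $F_a=\lambda$. As $v\to\infty$ we have $F_b\to\infty$, so $S^2\to\lambda$ by (3.2). By Lemma 2 we may therefore fix $v$ such that $S^2>z^2$ holds together with (4.1). By continuity, this strict inequality also holds for $\mathcal D_\pm$ when $\epsilon$ is small. ∎

## References

Baron, R. M. and Kenny, D. A. (1986). The moderator–mediator variable distinction in social psychological research: Conceptual, strategic, and statistical considerations. *Journal of Personality and Social Psychology* **51**, 1173–1182.

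Han, T., Zhang, L., Zhao, X. and Deng, K. (2023). Total-effect test may erroneously reject so-called "full" or "complete" mediation. arXiv:2309.08910.

Hayes, A. F. (2009). Beyond Baron and Kenny: Statistical mediation analysis in the new millennium. *Communication Monographs* **76**, 408–420.

Jiang, Y., Zhao, X., Zhu, L., Liu, J. S. and Deng, K. (2021). Total-effect test is superfluous for establishing complementary mediation. *Statistica Sinica* **31**, 1961–1983.

Kenny, D. A. and Judd, C. M. (2014). Power anomalies in testing mediation. *Psychological Science* **25**, 334–339.

O'Rourke, H. P. and MacKinnon, D. P. (2015). When the test of mediation is more powerful than the test of the total effect. *Behavior Research Methods* **47**, 424–442.

Shrout, P. E. and Bolger, N. (2002). Mediation in experimental and nonexperimental studies: New procedures and recommendations. *Psychological Methods* **7**, 422–445.

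Sobel, M. E. (1982). Asymptotic confidence intervals for indirect effects in structural equation models. *Sociological Methodology* **13**, 290–312.

Wang, K. (2018). Understanding power anomalies in mediation analysis. *Psychometrika* **83**, 387–406.

Wright, S. (1934). The method of path coefficients. *Annals of Mathematical Statistics* **5**, 161–215.

Zhao, X., Lynch, J. G. and Chen, Q. (2010). Reconsidering Baron and Kenny: Myths and truths about mediation analysis. *Journal of Consumer Research* **37**, 197–206.
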